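\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[margin=2.3cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\it}{\Alph{subsection}.}{5pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}

\title{\bf Safeguarded step sizes can require exponentially many iterations\\
in multi-parametric quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{\textit{Abstract}.} {\bf Learning step sizes is an inexpensive way to tune
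first-order solvers for the multi-parametric quadratic programs (mpQPs) of model predictive
control (MPC). Teichrib, K\"onig, and Schulze Darup recently proved that suitable step sizes
make dual projected gradient descent terminate exactly, after a warm-up whose length they do not
bound. Their schedules never let the primal error exceed its initial value, and neither does a
schedule accepted by a line search. We ask how short a schedule with such a safeguard can be if
all its step sizes are chosen with full knowledge of the problem. Without the projection, one
step per dual variable suffices.

With the projection, the answer is exponential. For every $B\geq 2$, we construct mpQPs with $q$
constraints, one parameter, and two critical regions on which every schedule that keeps the
error within $B$ times its initial value needs more than $3^{(q-1)/9}$ iterations to reduce it by
one percent. A variant excludes every bound that is polynomial in the input length. The same
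problems are solved exactly in $2^{q-1}+1$ safeguarded iterations, and in $q+1$ iterations if
the safeguard is dropped. Hence, forbidding large transient errors can cost an exponential
factor.}

\section{Introduction}

In linear MPC, a quadratic program (QP) that depends on the current state has to be solved
within every sampling period \cite{Rawlings2017}. The explicit solution is piecewise affine, but
it may have too many pieces to be stored \cite{Bemporad2002}. An attractive compromise is to run
a fixed number of iterations of a simple solver and to let a neural network (NN) supply the step
sizes. Teichrib, K\"onig, and Schulze Darup \cite{Teichrib2026} recently gave this idea a
theoretical basis for dual projected gradient descent (DPGD). They show that $i^\ast$ standard
steps, followed by one tailored step per active constraint, yield the exact optimizer. The
warm-up length $i^\ast$ is finite but unspecified, and it dominates the depth of the resulting
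network. It is therefore natural to ask how much shorter the schedule could be if the warm-up
were tailored as well. For an unconstrained quadratic in $q$ variables, the reciprocal
eigenvalues of the Hessian give the minimizer in $q$ steps \cite{Lai1981}. If the eigenvalues
are used in descending order, the error never increases along the way. Does a comparably short
and well-behaved schedule always exist for DPGD?

Some control of the intermediate iterates is part of most step-size rules. Projected gradient
methods are usually combined with a monotone \cite{Bertsekas1976} or nonmonotone
\cite{Grippo1986} line search, without which spectral step sizes may cycle \cite{Dai2005}. The
support-dependent steps of \cite{Ablin2019} are descent steps, too. In contrast, long steps that
give up monotonicity improve worst-case rates for smooth convex problems
\cite{Grimmer2024,Altschuler2025}. The recent lower bounds in that area \cite{Ma2026,Liu2026}
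concern schedules that are fixed before the problem is chosen, so they do not restrict step
sizes tailored to one instance. Tailoring is a minimum-time control problem, a view taken for
unconstrained optimization in \cite{Mudrik2026}. Classical Krylov-type lower bounds do apply to
tailored steps, but they end once the number of iterations reaches the dimension. Exponential
lower bounds are known for pivoting and homotopy methods
\cite{Klee1972,Fathi1979,Mairal2012,DeLoera2020} and for interior-point methods
\cite{Allamigeon2018}. Those methods follow a prescribed path, whereas one projected gradient
step may change arbitrarily many active constraints. We are not aware of an earlier lower bound
for projected gradient descent on convex QPs that is superpolynomial in the dimension and holds
for every line search.

In this paper, we prove such a bound. It holds for all schedules that keep the primal error
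within a prescribed factor of its initial value, however they are computed
(Theorem~\ref{thm:central}). It is exponential in the number of constraints and, for other
design parameters, superpolynomial in the input length (Corollary~\ref{cor:size}). We also show
that the exponential order is exact for our problems (Theorem~\ref{thm:ruler}) and that the
safeguard is the cause, since $q+1$ unsafeguarded steps solve them exactly
(Theorem~\ref{thm:short}). The construction borrows several ideas. Nested subproblems that have
to be solved repeatedly go back to Klee and Minty \cite{Klee1972}. Graded symmetric weights
emulate one-way logic in \cite{Sima2003}, composed sawtooth functions multiply oscillations in
\cite{Telgarsky2016}, and doubly exponential data appear in \cite{Allamigeon2018}. The new
element is a mechanism that no safeguarded choice of step sizes can bypass.

After fixing the notation, we recall DPGD and define safeguards in Section~\ref{sec:prelim}. The
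hard problems are constructed in Section~\ref{sec:family}, and Section~\ref{sec:lower} contains
the lower bound. Section~\ref{sec:upper} provides explicit schedules with and without the
safeguard and compares them in a case study.

\subsection{Notation}

Inequalities and maxima between vectors are componentwise. Components are numbered from $0$, and
$e_0$ is the first unit vector. We write $\|v\|_Q^2:=v^\top Qv$, and $\|\cdot\|$ is the
Euclidean norm. Intervals of iteration counters contain integers only. \emph{Step $k$} is the
transition from iterate $k$ to iterate $k+1$.

\section{Preliminaries and background}\label{sec:prelim}

\subsection{Multi-parametric QPs and dual projected gradient descent}

As in \cite{Teichrib2026}, we consider
\begin{equation}\label{eq:primal}
\min_z\ \tfrac12 z^\top Hz+x^\top F^\top z\quad\text{s.t.}\quad Gz\leq Ex+d
\end{equation}
with a positive definite $H$, a parameter $x$, and $q$ constraints. With $M:=GH^{-1}G^\top$ and
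$N:=GH^{-1}F+E$, the dual problem is to minimize
$f(\mu):=\frac12\mu^\top M\mu+\mu^\top(Nx+d)$ over $\mu\geq0$. For a feasible $x$, let $z^\ast$
and $\mu^\ast$ be primal and dual optimizers. DPGD starts at $\mu^0:=0$ and computes
\begin{equation}\label{eq:dpgd}
\mu^{k+1}:=\max\{\mu^k-\alpha_k(M\mu^k+Nx+d),0\},\qquad z^k:=-H^{-1}(Fx+G^\top\mu^k).
\end{equation}
A \emph{schedule} of length $K$ is a sequence $\alpha_0,\dots,\alpha_{K-1}\geq0$. It may depend
on $x$ and on the problem data in any way. It is \emph{exact} if $\mu^K=\mu^\ast$.

The exact schedules of \cite[Thm.~10]{Teichrib2026} apply in the interior of a critical region
with active set $\Sc$. They consist of $i^\ast$ steps of size $1/\lambda_{\max}(M)$, followed by
the steps $1/\lambda_1,\dots,1/\lambda_{|\Sc|}$, where
$\lambda_1\geq\dots\geq\lambda_{|\Sc|}>0$ are the eigenvalues of the principal submatrix
$M_{\Sc,\Sc}$. From iterate $i^\ast$ on, the multipliers outside $\Sc$ vanish, and step $k$
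multiplies $\mu_\Sc^k-\mu_\Sc^\ast$ by $I-\alpha_kM_{\Sc,\Sc}$.

\subsection{Safeguards}

For $B\geq1$, we call a schedule \emph{$B$-safeguarded} at $x$ if
\begin{equation}\label{eq:safeguard}
\|z^k-z^\ast\|_H\leq B\,\|z^0-z^\ast\|_H\qquad\text{for all } k\in[0,K].
\end{equation}
In MPC, this limits how far the intermediate control sequences may stray. It does not require
monotonicity, and it places no explicit bound on the step sizes.

\begin{lem}\label{lem:safeguard}
A schedule with $f(\mu^k)-f(\mu^\ast)\leq B^2(f(0)-f(\mu^\ast))$ for all $k\in[0,K]$ is
$B$-safeguarded. The schedules of \cite[Thm.~10]{Teichrib2026} are $1$-safeguarded.
\end{lem}

\begin{proof}
We have $\|z^k-z^\ast\|_H=\|\mu^k-\mu^\ast\|_M$. By complementarity,
\[
f(\mu)-f(\mu^\ast)=\tfrac12\|\mu-\mu^\ast\|_M^2+\mu^\top\nabla f(\mu^\ast).
\]
The last term is nonnegative for $\mu\geq0$ and zero for $\mu=0$, which proves the first claim.
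Steps of size $1/\lambda_{\max}(M)$ do not increase $f$, so \eqref{eq:safeguard} holds with
$B=1$ for $k\leq i^\ast$. After $n$ further steps, the component of
$\mu_\Sc^{i^\ast}-\mu_\Sc^\ast$ belonging to $\lambda_i$ has been multiplied by
$\prod_{j\leq n}(1-\lambda_i/\lambda_j)$. This factor is zero for $i\leq n$ and lies in $[0,1]$
otherwise.
\end{proof}

In particular, every line search along the projection arc that keeps $f(\mu^k)\leq f(0)$ produces
$1$-safeguarded schedules. This includes exact line search, Armijo rules, and their usual
nonmonotone variants.

\section{A family of hard problems}\label{sec:family}

Fix integers $L\geq2$, $m\geq1$, and $B\geq1$, and set
\begin{equation}\label{eq:constants}
q:=3Lm+1,\qquad \delta:=\frac{1}{100L^2},\qquad \beta:=1200L^3qB,\qquad \gamma:=\beta^{4^m}.
\end{equation}
We will use $\delta\leq1/400$ and $\gamma\geq\beta^{m+1}\geq1200L^{m+3}$.

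The problem has $q$ variables and $q$ constraints. Apart from the index $0$, they are arranged
in \emph{levels} $j\in[1,m]$ with \emph{positions} $p\in[1,3L]$. We identify $(j,p)$ with the
index $3L(j-1)+p$ and call the positions in $\Pc:=\{3,6,\dots,3L\}$ \emph{pulses}. For
$s\in\R^q$, the \emph{inputs} of the levels are
\[
h_1:=6Ls_0,\qquad h_j:=6L\Big(s_0+\sum_{p\in\Pc}s_{j-1,p}\Big)\quad\text{for } j\geq2 .
\]
With a scalar parameter $x$, we impose
\begin{subequations}\label{eq:rows}
\begin{align}
s_0&\geq x,\\
s_{j,p}+h_j&\geq px &&\text{for } p\notin\Pc,\\
s_{j,p}+h_j+3s_{j,p-1}&\geq px &&\text{for } p\in\Pc .
\end{align}
\end{subequations}
We abbreviate \eqref{eq:rows} as $As\geq bx$. The matrix $A$ is lower triangular with unit
diagonal and entries in $[0,6L]$, and $1\leq b_i\leq3L$. If $i'\neq i$ and $A_{ii'}>0$, we call
$i'$ a \emph{parent} of $i$.

It remains to scale variables and constraints. Let $D_0:=0$, and let $D_{j,p}$ be $2j$ for
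$p\in\Pc$ and $2j-1$ otherwise. Put $\rho_i:=\beta^{2^{D_i}-1}$. Every parent $i'$ of $i$
satisfies $D_{i'}<D_i$. Consequently,
\begin{equation}\label{eq:rho}
\rho_0=1,\qquad \beta\leq\rho_i\leq\gamma/\beta\ \text{ for } i\geq1,\qquad
\rho_i\geq\beta\rho_{i'}^2\ \text{ for every parent $i'$ of $i$.}
\end{equation}
With $R:=\mathrm{diag}(\rho_i)$ and $\Gamma:=\mathrm{diag}(\gamma^i)$, we define the problem
$\mathrm{QP}(L,m,B)$ as \eqref{eq:primal} with
\begin{equation}\label{eq:data}
H:=I,\qquad F:=0,\qquad d:=0,\qquad G:=-\Gamma R^{-1}AR,\qquad E:=-\Gamma R^{-1}b .
\end{equation}
It asks for the point $z$ of least norm such that $s=Rz$ satisfies \eqref{eq:rows}. Its explicit
solution is very simple.

\begin{lem}\label{lem:solution}
$\mathrm{QP}(L,m,B)$ is feasible for all $x$, the matrix $M$ is positive definite, and
$z^\ast=\mu^\ast=\max\{x,0\}\,e_0$. For $x>0$, only constraint $0$ is active.
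\end{lem}

\begin{proof}
The matrix $G$ is invertible. For $x\leq0$, the point $z=0$ is feasible. For $x>0$, every
feasible point has $z_0\geq x$, and $z=xe_0$ is feasible with $h_j=6Lx>px$. Finally,
$-G^\top e_0=e_0$ identifies the multiplier.
\end{proof}

For a fixed schedule, the iterates and the optimizers are proportional to $x>0$. It thus
suffices to treat $x=1$, which we assume in all remaining proofs. We describe the iterates by
\[
y^k:=R\Gamma\mu^k,\qquad s^k:=Rz^k,\qquad r^k:=b-As^k,
\]
and write $h_j^k$ for the inputs associated with $s^k$. Note that $y_0^k=\mu_0^k$ and
$s_0^k=z_0^k$. The residual $r_i^k$ is positive exactly if constraint $i$ is violated.

\begin{lem}\label{lem:dynamics}
For $\mathrm{QP}(L,m,B)$, the iteration \eqref{eq:dpgd} reads
\begin{equation}\label{eq:y}
y_i^{k+1}=\max\{y_i^k+\alpha_k\gamma^{2i}r_i^k,\,0\},\qquad
s_i^k=y_i^k+\sum_{n>i}A_{ni}\frac{\rho_i^2}{\rho_n^2}\,y_n^k .
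\end{equation}
In particular, $s^k\geq y^k\geq0$ and $r_i^k\leq b_i\leq3L$.
\end{lem}

\begin{proof}
From $z^k=-G^\top\mu^k$, we get $s^k=R^2A^\top R^{-2}y^k$. The gradient of $f$ at $\mu^k$ is
$-Gz^k+E=-\Gamma R^{-1}r^k$. Multiplying \eqref{eq:dpgd} by the positive diagonal matrix
$R\Gamma$ gives the claim.
\end{proof}

Hence, the multipliers evolve on separate time scales, and larger indices are faster. The sum in
\eqref{eq:y} is the reaction of the multipliers on their parents. It cannot be avoided, because
$M$ is symmetric, but the safeguard makes it negligible.

\begin{lem}\label{lem:reaction}
If $y_i^k\leq2B\rho_i$ for all $i$, then
\begin{equation}\label{eq:oneway}
y_i^k<\gamma\qquad\text{and}\qquad y_i^k\leq s_i^k\leq y_i^k+\delta\qquad\text{for all } i.
\end{equation}
The hypothesis holds for all iterates of a $B$-safeguarded schedule.
\end{lem}

\begin{proof}
The first bound follows from \eqref{eq:rho} and $2B<\beta$. Again by \eqref{eq:rho}, each
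nonzero term of the sum in \eqref{eq:y} is at most $12LB\rho_i^2/\rho_n\leq12LB/\beta=\delta/q$.
Since $z^0=0$ and $\|z^\ast\|=1$, the safeguard implies $\|z^k\|\leq B+1\leq2B$. Thus
$y_i^k\leq s_i^k=\rho_iz_i^k\leq2B\rho_i$.
\end{proof}

\section{A lower bound for safeguarded step sizes}\label{sec:lower}

The idea is as follows. A step that noticeably raises one multiplier is enormous for all faster
ones. Under the safeguard, it is only possible once the faster constraints are almost satisfied,
and it erases the multipliers of those that have slack. This forces the multipliers of a level
to be raised one after another. While that happens, the pulses erase the next level $L$ times,
and each time it has to be rebuilt. We carry out this argument under the following assumption.

\begin{assum}\label{assum:short}
The iteration \eqref{eq:dpgd} is applied to $\mathrm{QP}(L,m,B)$ with $x=1$ and a
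$B$-safeguarded schedule of length $K\leq L^m$.
\end{assum}

Let $\tau:=\delta/L^m$. We say that step $k$ \emph{lifts} $i$ if $y_i^{k+1}-y_i^k>\tau$, and
that it is \emph{long} for $i$ if $\alpha_k\gamma^{2i}\geq4\gamma$. A step that is long for $i$
is long for all larger indices.

\begin{lem}\label{lem:steps}
Under Assumption~\ref{assum:short}, the following statements hold.
\begin{enumerate}
\item[(i)] If step $k<K$ is long for $i$, then $r_i^k\leq1/4$. If, in addition,
$r_i^k\leq-1/4$, then $y_i^{k+1}=0$.
\item[(ii)] If step $k<K$ lifts $i$, then $r_i^k>0$, and the step is long for all indices
larger than $i$.
\item[(iii)] If $y_i^{k_0}=0$ and no step in $[k_0,k)$ lifts $i$, where $k_0\leq k\leq K$, then
$y_i^k\leq\delta$ and $s_i^k\leq2\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
For a long step, $r_i^k>1/4$ would give $y_i^{k+1}>\gamma$, contrary to \eqref{eq:oneway}. If
$r_i^k\leq-1/4$, then $y_i^k+\alpha_k\gamma^{2i}r_i^k\leq y_i^k-\gamma<0$. This proves (i). A
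lift requires $\alpha_k\gamma^{2i}r_i^k>\tau$. Hence $r_i^k>0$, and $r_i^k\leq3L$ yields
\[
\alpha_k\gamma^{2(i+1)}>\frac{\gamma^2\tau}{3L}=\frac{\gamma^2}{300L^{m+3}}\geq4\gamma,
\]
which is (ii). Statement (iii) follows from $K\tau\leq\delta$ and \eqref{eq:oneway}.
\end{proof}

We want to show that the index $0$ is never lifted. Suppose otherwise, and let $T<K$ be the first
step that lifts it. By Lemma~\ref{lem:steps}(iii),
\begin{equation}\label{eq:top}
s_0^k\leq2\delta\qquad\text{for all } k\in[0,T].
\end{equation}
We call an interval $[k_0,k_1]\subseteq[0,T]$ a \emph{run} of level $j$ if
\begin{equation}\label{eq:run}
y_{j,p}^{k_0}=0\ \text{ for all } p,\qquad
\text{step $k_1$ is long for } (j,1),\qquad h_j^{k_1}\leq1/4 .
\end{equation}
The next lemma fixes the order of events in a run. Nothing is assumed about the input $h_j$
before the time $k_1$, and multipliers may be lifted repeatedly or by arbitrary amounts.

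\begin{lem}\label{lem:order}
Let $[k_0,k_1]$ be a run of level $j$. Then every $(j,p)$ is lifted by a step in $[k_0,k_1)$.
The first such steps $t_p$ satisfy
\begin{equation}\label{eq:order}
t_{3L}<t_{3L-1}<\dots<t_1<k_1 .
\end{equation}
Moreover, $h_j^{t_p}<p$ for all $p$, and $s_{j,p+1}^{t_p}\geq2/3$ for all $p<3L$.
\end{lem}

\begin{proof}
Step $k_1$ is long for $(j,1)$ and $1\notin\Pc$. Lemma~\ref{lem:steps}(i) therefore gives
$s_{j,1}^{k_1}\geq1-h_j^{k_1}-1/4\geq1/2$. By Lemma~\ref{lem:steps}(iii), the index $(j,1)$ is
lifted in $[k_0,k_1)$.

Now assume that $t_p$ exists. Lemma~\ref{lem:steps}(ii) gives $r_{j,p}^{t_p}>0$, and thus
$h_j^{t_p}<p$. Since $t_p$ is the first lift, we also have $s_{j,p}^{t_p}\leq2\delta$. If
$p<3L$, then step $t_p$ is long for $(j,p+1)$. Whether or not $p+1$ is a pulse, this implies
\[
s_{j,p+1}^{t_p}\geq p+1-h_j^{t_p}-3s_{j,p}^{t_p}-\tfrac14>\tfrac34-6\delta\geq\tfrac23 .
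\]
By Lemma~\ref{lem:steps}(iii), the index $(j,p+1)$ is lifted in $[k_0,t_p)$. Induction on $p$
completes the proof.
\end{proof}

Each group of three positions now produces one run of the next level. The first lift of $p-1$
finds the pulse $p$ switched on, and the first lift of $p-2$ switches it off.

\begin{lem}\label{lem:multiply}
Every run of a level $j<m$ contains $L$ pairwise disjoint runs of level $j+1$.
\end{lem}

\begin{proof}
Let $[k_0,k_1]$ be the run, let $t_1,\dots,t_{3L}$ be as in Lemma~\ref{lem:order}, and fix
$p\in\Pc$. Let $u_p$ be the smallest $k>t_{p-2}$ such that $k=k_1$ or step $k$ lifts an index of
level $j$. By \eqref{eq:order}, we have $u_p\leq k_1$, and $u_p\leq t_{p-3}$ if $p>3$. We verify
the three conditions \eqref{eq:run} for the interval $[t_{p-1}+1,u_p]$ and level $j+1$.

At the time $t_{p-1}$, Lemma~\ref{lem:order} gives $s_{j,p}\geq2/3$. Hence $h_{j+1}\geq4L$, and
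all residuals of level $j+1$ are at most $3L-4L<-1/4$. Step $t_{p-1}$ lifts an index of level
$j$, so it is long for all of level $j+1$. By Lemma~\ref{lem:steps}(i), it sets all multipliers
of that level to zero. This is the first condition.

The second condition holds because step $u_p$ either lifts an index of level $j$ or is long for
$(j,1)$.

For the third condition, first consider a pulse $p'\geq p$ at the time $t_{p-2}$. There,
$g:=p'-h_j>2$ by Lemma~\ref{lem:order}. Step $t_{p-2}$ is long for $(j,p'-1)$ and $(j,p')$.
Since $p'-1\notin\Pc$, Lemma~\ref{lem:steps}(i) gives $s_{j,p'-1}\geq g-5/4$, and therefore
\[
r_{j,p'}\leq g-3\big(g-\tfrac54\big)=\tfrac{15}{4}-2g<-\tfrac14 .
\]
Thus step $t_{p-2}$ sets $y_{j,p'}$ to zero, and no step in $(t_{p-2},u_p)$ lifts it again. A
pulse $p'<p$ is not lifted in $[k_0,u_p)$ at all, because $t_{p'}\geq t_{p-3}\geq u_p$. By
Lemma~\ref{lem:steps}(iii), all $L$ pulses satisfy $s_{j,p'}^{u_p}\leq2\delta$. Together with
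\eqref{eq:top}, we obtain
\begin{equation}\label{eq:low}
h_{j+1}^{u_p}\leq12L(L+1)\delta\leq0.18<\tfrac14 .
\end{equation}

Finally, for $p>3$, the run belonging to $p$ ends at $u_p\leq t_{p-3}$, whereas the run belonging
to $p-3$ starts at $t_{p-4}+1>t_{p-3}$. The $L$ runs are hence disjoint.
\end{proof}

Counting runs gives the main result.

\begin{thm}\label{thm:central}
Consider $\mathrm{QP}(L,m,B)$ and any $x>0$. Every $B$-safeguarded schedule of length
$K\leq L^m$ satisfies
\[
\|z^K-z^\ast\|>0.99\,\|z^0-z^\ast\|\qquad\text{and}\qquad
\|\mu^K-\mu^\ast\|>0.99\,\|\mu^0-\mu^\ast\| .
\]
\end{thm}

\begin{proof}
We may take $x=1$, so that Assumption~\ref{assum:short} holds. Suppose that some step lifts $0$,
and let $T<K$ be the first one. Then $[0,T]$ is a run of level $1$. Indeed, $y^0=0$, step $T$ is
long for $(1,1)$ by Lemma~\ref{lem:steps}(ii), and $h_1^T\leq12L\delta<1/4$ by \eqref{eq:top}.
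By Lemma~\ref{lem:multiply}, this run contains $L^{m-1}$ disjoint runs of level $m$. By
\eqref{eq:order}, each of them contains at least $3L+1$ steps. We conclude that
$K\geq T+1>L^m$, a contradiction.

Hence $0$ is never lifted, and Lemma~\ref{lem:steps}(iii) gives
$\mu_0^K\leq z_0^K\leq2\delta\leq1/200$. Both claims now follow from $z^\ast=\mu^\ast=e_0$.
\end{proof}

The theorem is independent of the way in which step sizes are generated. In particular, no NN of
any size that outputs $B$-safeguarded schedules of length at most $L^m$ can lower the training
cost $\|\mu^\ast-\mu^K\|^2$ used in \cite{Teichrib2026} by two percent on these problems. We next
express the bound in terms of the problem size. Let $\kappa$ denote the condition number of $M$,
and let $\Lambda$ be the total bit length of the rational data \eqref{eq:data}.

\begin{cor}\label{cor:size}
For $L=3$ and every $B$, a $B$-safeguarded schedule needs more than $3^{(q-1)/9}$ iterations to
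reduce the error by one percent. For $L=2^m$ and $B=2^q$, it needs
$\Lambda^{\Omega(\log\Lambda)}$ iterations, and no polynomial in $q$ and $\log\kappa$ bounds its
length.
\end{cor}

\begin{proof}
For $L=3$, we have $m=(q-1)/9$. For $L=2^m$ and $B=2^q$, the lower bound is $2^{m^2}$, while
$q=2^{O(m)}$ and $\log\gamma=4^m\log\beta=2^{O(m)}$. The entries of $G$ and $E$ have
$O(q\log\gamma)$ bits, so $\Lambda=2^{O(m)}$. Further, $M=\Gamma CC^\top\Gamma$ with
$C:=R^{-1}AR$, and \eqref{eq:rho} gives $\|C-I\|\leq6Lq/\beta\leq1/2$. Hence
$\kappa\leq9\gamma^{2(q-1)}$ and $\log\kappa=2^{O(m)}$.
\end{proof}

Convex QPs can be solved in polynomial time \cite{Kozlov1980}. Corollary~\ref{cor:size} shows
that safeguarded DPGD does not achieve this, even if optimal step sizes are supplied for free.
One might suspect that the effect disappears once the constraints are normalized, or once
negative step sizes are admitted, which an NN with an affine output layer may well produce.
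Neither is the case.

\begin{cor}\label{cor:variants}
The conclusion of Theorem~\ref{thm:central} also holds
\begin{enumerate}
\item[(i)] for an mpQP with $2q$ constraints and $H=I$ in which all rows of $G$ have unit norm,
so that $M$ has unit diagonal;
\item[(ii)] for an mpQP with $q+1$ constraints and step sizes of arbitrary sign.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Choose $\sigma>0$ with $\sigma^2>\max_iM_{ii}$, put
$\Delta:=\mathrm{diag}(\sqrt{\sigma^2-M_{ii}})$, and replace $G$ and $E$ by
\[
\tilde G:=\frac1\sigma\begin{pmatrix}G&\Delta\\G&-\Delta\end{pmatrix},\qquad
\tilde E:=\frac1\sigma\begin{pmatrix}E\\E\end{pmatrix}.
\]
The matrix $\tilde G$ is invertible and has rows of unit norm. At a point
$\tilde\mu=\frac\sigma2(\mu,\mu)$, the primal iterate is $(-G^\top\mu,0)$, and both halves of
the dual gradient equal $\nabla f(\mu)/\sigma$. Hence, the new optimizers are
$\frac\sigma2(\mu^\ast,\mu^\ast)$ and $(z^\ast,0)$. By induction, a schedule $\tilde\alpha_k$
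generates the iterates $\frac\sigma2(\mu^k,\mu^k)$ and $(z^k,0)$, where $\mu^k$ and $z^k$ belong
to $\mathrm{QP}(L,m,B)$ with the schedule $2\tilde\alpha_k/\sigma^2$. The relative errors thus
coincide.

(ii) Add a variable $w$ with the cost $w^2/2$ and the constraint
$-\gamma^{q+1}w\leq\gamma^{q+1}x$. For $x=1$, its optimal value is $0$. It does not affect
\eqref{eq:y}, and its iterates obey
\[
w^{k+1}=\max\{w^k-\alpha_k\gamma^{2q+2}(1+w^k),0\}.
\]
The safeguard gives $w^{k+1}\leq2B$. Hence, a negative step satisfies
$|\alpha_k|\gamma^{2i}\leq2B\gamma^{-4}$ for all $i\leq q-1$. We also have
$|r_i^k|\leq\gamma^2$, because the entries of $s^k$ and the row sums of $A$ are at most
$\gamma$. A negative step therefore changes $y_i$ by at most $2B\gamma^{-2}\leq\tau$. It lifts
no index and is long for none, so Lemma~\ref{lem:steps} and all its consequences remain valid.
\end{proof}

\section{Short schedules with and without the safeguard}\label{sec:upper}

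We now construct two exact schedules for $\mathrm{QP}(L,m,B)$. Neither depends on $x$. For
$x\leq0$, all iterates equal $\mu^\ast=0$, so it again suffices to consider $x=1$. Both schedules
end in the same way.

\begin{lem}\label{lem:finish}
If $y_0^k\geq1/2$, then $r_i^k\leq-y_i^k$ for all $i\geq1$. If, in addition, $y_i^k=0$ for all
$i\geq1$, then $\alpha_k=1$ yields $\mu^{k+1}=\mu^\ast$.
\end{lem}

\begin{proof}
We have $h_j^k\geq6Ly_0^k\geq3L$, which gives $r_i^k\leq-s_i^k\leq-y_i^k$. Under the additional
hypothesis, the multipliers with $i\geq1$ stay at zero, and $r_0^k=1-y_0^k$.
\end{proof}

The first schedule ignores the safeguard. It sets the slowest multiplier at once, accepts huge
values of all others, and then removes them one by one.

\begin{thm}\label{thm:short}
The schedule
$\big(1,\ \gamma^{-2(q-1)},\ \gamma^{-2(q-2)},\dots,\ \gamma^{-2},\ 1\big)$
of length $q+1$ is exact for $\mathrm{QP}(L,m,B)$ and every $x$.
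\end{thm}

\begin{proof}
We show for $k\in[1,q]$ that
\begin{equation}\label{eq:invariant}
1-\frac{k-1}{2q}\leq y_0^k\leq1,\qquad y_i^k\leq3L\gamma^{2i}\ \text{ for } 1\leq i\leq q-k,
\qquad y_i^k=0\ \text{ for } i>q-k .
\end{equation}
This holds for $k=1$, since $y_i^1=\gamma^{2i}b_i$. Assume \eqref{eq:invariant} for some $k<q$,
and recall that $\alpha_k=\gamma^{-2(q-k)}$. By Lemma~\ref{lem:finish}, no multiplier with
$i\geq1$ increases, and the one with $i=q-k$ is set to zero. For the index $0$, we have
$r_0^k=1-y_0^k-(s_0^k-y_0^k)$, where \eqref{eq:rho} and \eqref{eq:y} give
\[
0\leq\alpha_k(s_0^k-y_0^k)\leq\gamma^{-2(q-k)}\cdot q\cdot\frac{6L}{\beta^2}\cdot3L\gamma^{2(q-k)}
=\frac{18L^2q}{\beta^2}\leq\frac1{2q}.
\]
Since $\alpha_k\leq1$, it follows that $y_0^k-1/(2q)\leq y_0^{k+1}\leq1$. This proves
\eqref{eq:invariant} for $k+1$. At $k=q$, Lemma~\ref{lem:finish} applies.
\end{proof}

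The second schedule respects the safeguard and operates like a binary counter. Let $\Pi_q$ be the
empty schedule, and define
\[
\Pi_i:=\big(\Pi_{i+1},\ 2\gamma^{-2i},\ \Pi_{i+1}\big)\qquad\text{for } i=q-1,\dots,1 .
\]
The same recursive pattern underlies the silver schedule \cite{Altschuler2025}.

\begin{thm}\label{thm:ruler}
The schedule $(\Pi_1,1,1)$ of length $2^{q-1}+1$ is exact and $2$-safeguarded for
$\mathrm{QP}(L,m,B)$ and every $x$.
\end{thm}

\begin{proof}
A step of size $2\gamma^{-2i}$ is said to have \emph{type} $i$. We call an index \emph{off} if
$y_i\leq\delta$, and we call $i=(j,p)$ \emph{on} if $p+1/4\leq y_i\leq7L$. We first collect the
consequences of the property
\begin{equation}\label{eq:digital}
\text{the index $0$ is off, and every other index is off or on.}
\end{equation}
Under \eqref{eq:digital}, Lemma~\ref{lem:reaction} applies. It gives $s_i\leq8L$ and hence
$|r_i|\leq128L^3\leq\beta$. If $i=(j,p)$ or one of its parents is on, then $r_i\leq-1/4$ by
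\eqref{eq:rows}. If $i$ and all its parents are off, then $r_i\geq p-0.18-8\delta\geq p-1/4$, as
in \eqref{eq:low}.

Next, fix $i\geq1$. Among the steps of type at most $i$, those of type $i$ alternate with those
of smaller type, and the first and the last have type $i$. Before, between, and after these
steps, there is exactly one copy of $\Pi_{i+1}$, which we call a \emph{gap} for $i$. For $i=0$,
all of $\Pi_1$ is a single gap. A gap contains $2^{n-1}$ steps of type $i+n$. As long as
\eqref{eq:digital} holds, $y_i$ therefore changes within a gap by at most
\begin{equation}\label{eq:drift}
\sum_{n\geq1}2^n\gamma^{-2n}\beta\leq4\beta\gamma^{-2}\leq\delta .
\end{equation}

We now prove by induction over the steps of $\Pi_1$ that \eqref{eq:digital} holds throughout and
that, for every $i=(j,p)$,
\begin{enumerate}
\item[(a)] a step of type smaller than $i$ sets $y_i$ to zero;
\item[(b)] throughout the gap for $i$ that follows a step of type $i$, the index $i$ or one of
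its parents is on.
\end{enumerate}
A step of smaller type is long for $i$, and it ends a gap as in (b). Thus $r_i\leq-1/4$ and
$y_i<\gamma$, which gives (a). A step of type $i$ ends a gap at whose beginning $y_i$ was zero,
so $i$ is off by \eqref{eq:drift}. If a parent is on, the step sets $y_i$ to zero. That parent
has a smaller index and stays on during the following gap for $i$, since this gap lies within one
of its own gaps. If all parents are off, the step gives $2p-1/2\leq y_i\leq2p+\delta$. By
\eqref{eq:drift}, the index $i$ is then on during the following gap. This proves (b). Every gap
thus starts with $y_i=0$ or with $y_i\in[2p-1/2,2p+\delta]$, so \eqref{eq:drift} also preserves
\eqref{eq:digital}.

At the end of $\Pi_1$, statement (b) gives $r_i\leq-1/4$ for all $i\geq1$. The next step has size
$1$ and is long for these indices, so it sets their multipliers to zero. It also replaces $y_0$
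by $y_0+1-s_0\in[1-\delta,1]$. By Lemma~\ref{lem:finish}, the last step reaches $\mu^\ast$. All
iterates satisfy $0\leq z_0\leq1$ and $0\leq z_i\leq8L/\beta$ for $i\geq1$. Hence
$\|z^k-z^\ast\|^2\leq1+q(8L/\beta)^2<4$.
\end{proof}

\subsection{Case study: The price of the safeguard}

We compare the schedules for $L=3$, $B\geq2$, and $x>0$, where $q=9m+1$. By
Lemma~\ref{lem:solution}, the result of \cite{Teichrib2026} applies with $\Sc=\{0\}$, so a single
tailored step follows the warm-up. To bound the warm-up, take $x=1$. The iterates $i^\ast$ and
$i^\ast+1$ vanish outside $\Sc$, which requires $r_{1,3L}^{i^\ast}=3L-6Ly_0^{i^\ast}\leq0$. A
standard step raises $y_0$ by at most $1/\lambda_{\max}(M)\leq\gamma^{-2(q-1)}$. Thus
$i^\ast\geq\gamma^{2(q-1)}/2$. Table~\ref{tab:compare} summarizes the bounds.

\begin{table}[h]
\centering
\caption{Length of exact schedules for $\mathrm{QP}(3,m,B)$ with $B\geq2$ and $x>0$.}
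\label{tab:compare}
\begin{tabular}{lll}
\toprule
Schedule & Length & Growth in $q$\\
\midrule
Standard warm-up and one tailored step & at least $\gamma^{2(q-1)}/2$ & doubly exponential\\
Shortest $B$-safeguarded schedule & between $3^{(q-1)/9}$ and $2^{q-1}+1$ & $2^{\Theta(q)}$\\
Shortest schedule without safeguard & at most $q+1$ & at most linear\\
\bottomrule
\end{tabular}
\end{table}

Tailoring the warm-up thus saves one exponential, and dropping the safeguard saves the other.
For $m=20$, there are $181$ constraints. Then $182$ unsafeguarded steps give the exact optimizer,
whereas $3^{20}>3\cdot10^9$ safeguarded steps do not reduce the error by one percent. The
explicit solution is a single rectified linear unit, so the difficulty lies neither in the number
of critical regions nor in identifying the optimal active set.

\begin{rem}
The problems are worst-case constructions. They depend on $B$, and their entries are doubly
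exponential in $m$, which is why the bound is exponential in $q$ but only quasi-polynomial in the
input length. The results concern the iteration \eqref{eq:dpgd} with one scalar step size. They
do not cover momentum, relaxation after the projection, or separate step sizes for the
constraints.
\end{rem}

\section{Conclusion and summary}

We asked whether tailored step sizes can make DPGD terminate after a number of iterations
comparable to the number of constraints while its errors stay under control, as they can for
unconstrained quadratics. They cannot. For every bound on the transient error, there are mpQPs
with two critical regions on which the shortest admissible exact schedule has length
$2^{\Theta(q)}$, although $q+1$ steps suffice without the bound. The lower bound applies to every
line search and every learned rule that respects the safeguard, and it persists for normalized
constraints and for negative step sizes. A learned solver that is to be fast on all mpQPs must
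therefore either tolerate very large intermediate errors or learn more than scalar step sizes.
We have not settled whether every mpQP admits an unsafeguarded exact schedule of polynomial
length, nor whether the safeguarded bound stays exponential for data of polynomial bit length.

\end{document}
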